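# Tight Bounds for Differentially Oblivious Stable Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting algorithm is $(\epsilon,\delta)$-differentially oblivious if its memory access pattern is $(\epsilon,\delta)$-differentially private. Chan, Chung, Maggs, and Shi (J. ACM 2022) introduced this notion and gave an $O(kN(\log\frac k\epsilon+\log\log N+\log\log\frac1\delta))$ bound for stably sorting $N$ records with $k$-bit keys. We replace the product by a sum. With $O(1)$ CPU registers, stable sorting can be done in worst-case time proportional to
$$N\cdot\min\Big\{\log N,\;\; k+\log\Big(1+\frac1{\epsilon+\delta}\Big)+\log\log\frac N\delta\Big\}.$$
We prove a matching lower bound in the balls-and-bins model with $O(1)$ registers, for every $k$, every $0\le\epsilon\le\frac12\ln\ln N$ and every $0\le\delta\le\frac12$. In particular, $\Omega(N\log\log N)$ accesses are needed even for 1-bit keys and constant $\epsilon$ and $\delta$. The main step is to show that no differentially private mechanism can place most prefix sums of its input in short lists. We also obtain a lower bound for merging, and tight bounds in the same range for sorting algorithms that may err.

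## 1 INTRODUCTION

Suppose that a small trusted processor sorts encrypted records held in untrusted memory. The addresses it accesses can reveal the keys. If they must reveal nothing, then stably sorting $N$ indivisible records takes $\Omega(N\log N)$ accesses, even for 1-bit keys [13]. Chan, Chung, Maggs, and Shi [4] showed that this barrier can be overcome if the addresses need only be differentially private.

**The cost of long keys.** Their main sorting theorem [4, Theorem 1.2] gives the running time
$$O\big(kN(\log\tfrac k\epsilon+\log\log N+\log\log\tfrac1\delta)\big).\tag{1}$$
The algorithm makes one pass for each bit of the key, and every pass pays the full overhead of privacy.

**The known lower bound.** For constant $\epsilon$, their lower bound [4, Theorem 1.3] is $\Omega(N\min\{\log N,\log\log\frac1\delta\})$. This matches (1) when $k=O(1)$ and $2^{-N}\le\delta\le1/N$. It does not grow with $k$, and for constant $\delta$ it does not exclude linear time.

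> *How does the cost of differentially oblivious stable sorting depend on the key length and the privacy parameters together?*

### 1.1 Our Results

Logarithms are to base 2, and $1/0=\infty$. Define
$$\Lambda_\gamma:=\min\Big\{\log N,\;\;k+\log\Big(1+\frac1{\epsilon+\delta}\Big)+\log\log\frac{N}{\delta+\gamma}\Big\},\qquad \Lambda:=\Lambda_0 .$$
Here $\gamma$ is a bound on the probability of an incorrect output. All results concern the balls-and-bins model with $O(1)$ CPU registers (Section 2). Hidden constants do not depend on $N,k,\epsilon,\delta$ or $\gamma$.

**Theorem 1.1 (Differentially Oblivious Stable Sorting).** *For all $N\ge4$, $k\ge1$, $\epsilon\ge0$ and $0\le\delta<1$, there is a perfectly correct $(\epsilon,\delta)$-differentially oblivious algorithm that stably sorts $N$ balls with $k$-bit keys in $O(N\Lambda)$ worst-case time.*

**Theorem 1.2 (Limits of Differentially Oblivious Stable Sorting).** *Let $N$ be sufficiently large, $k\ge1$, $0\le\epsilon\le\frac12\ln\ln N$ and $0\le\delta\le\frac12$. Every perfectly correct $(\epsilon,\delta)$-differentially oblivious algorithm that stably sorts $N$ balls with $k$-bit keys makes $\Omega(N\Lambda)$ memory accesses in expectation on some input.*

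**Typical parameters.** Let $\epsilon=\Theta(1)$, $\exp(-\log^2N)\le\delta\le\frac12$ and $k\le\log N$. Then the optimal cost is
$$\Theta\big(N(k+\log\log N)\big),$$
whereas (1) gives $O(kN\log\log N)$. This has three consequences.

1. Keys of $\log\log N$ bits cost asymptotically no more than 1-bit keys.
2. Time $o(N\log N)$ is possible exactly when $k=o(\log N)$. Bound (1) requires $k=o(\log N/\log\log N)$.
3. Raising $\delta$ from a negligible value to $\frac12$ saves only a constant factor.

**Theorem 1.3 (Imperfect Correctness).** *Allow correctness error $\gamma\ge0$, where $\delta+\gamma\le\frac12$. Then Theorems 1.1 and 1.2 both hold with $\Lambda_\gamma$ in place of $\Lambda$.*

For example, pure $\epsilon$-differential obliviousness with $\epsilon=\Theta(1)$ and error $\exp(-\log^2N)$ is achievable in time $O(N(k+\log\log N))$. Our lower bound, without the term $k$, also applies to merging (Corollary 5.1). We do not determine the optimal cost for $\epsilon>\frac12\ln\ln N$, and we claim no lower bound outside the balls-and-bins model.

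### 1.2 Closely Related Work

To our knowledge, (1) is the best previous bound in this model. If stability is dropped, fully oblivious sorting takes $O(Nk)$ time; see Lin and Shi [12]. Thus, for typical parameters and $k\ge\log\log N$, we obtain stability at the same asymptotic cost, under the weaker privacy notion. Zhou, Shi, Chan, and Maimon [16] showed that differentially oblivious algorithms do not compose in general, because one stage may destroy the neighboring relation. Our algorithm does not feed one private stage into another.

From [4] we take the strategy of releasing noisy prefix sums and hiding their errors by oblivious sorting on small windows. The noise comes from the tree mechanism [5, 7] with binomial noise [6]. Counting keys per block and summing the counts in transposed order is standard in parallel radix sort [17]. In Section 6 we obtain pure privacy by mixing with the uniform distribution, as in Balcer and Vadhan [3].

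Our lower bounds use access pattern graphs [4, 13] and count path lengths, in the spirit of Pippenger and Valiant [15]. The term $\log\log\frac1{\delta+\gamma}$ is essentially due to [4], and we include a short proof. Counting arguments related to our $\Omega(Nk)$ bound appear for private RAMs in Patel, Persiano, and Yeo [14], and for priority queues with $\log N$-bit priorities in Guo, Hong, and Li [10].

Bairaktari, Dahl, and Larsen [2] and Harrison and Leeman [11] recently proved tight lower bounds on the numerical error of private prefix sums. Their proofs accumulate uncertainty along a tree, and [11] uses a telescoping potential. Our Theorem 4.4 has this general form too, but it bounds a different quantity. An access pattern may confine a ball to a few destinations that lie far apart, and a bound on numerical error does not exclude this.

### 1.3 Paper Organization

Section 2 gives definitions. Section 3 proves Theorem 1.1. Section 4 proves the lower bounds in Theorems 1.2 and 1.3. Section 5 treats merging, and Section 6 proves the upper bound in Theorem 1.3.

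## 2 DEFINITIONS

### 2.1 Model of Computation

We use the model of [4] and write $[n]=\{0,\dots,n-1\}$. A CPU with $O(1)$ registers and private random bits reads and writes memory cells. A record consists of an opaque ball and a key in $[K]$, where $K=2^k$. A word can store a record or an address. Arbitrary computation on keys is allowed, but balls cannot be inspected or combined. A cell holds at most one ball, and the CPU holds at most $\mu=O(1)$ balls. Our lower bounds also allow balls to be copied.

The input and output occupy fixed cells, and the CPU initially holds no ball. Sorting is *stable* if balls with equal keys keep their input order. An algorithm has *correctness error* $\gamma$ if, on every input, it errs with probability at most $\gamma$. Algorithms halt with probability 1. Integer parameters that depend only on $N,k,\epsilon,\delta,\gamma$ are part of the program.

*Oblivious sorting* refers to the standard deterministic algorithms that sort $n$ records in $O(n\log n)$ time with an access pattern depending only on $n$ [1, 9].

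### 2.2 Differentially Oblivious Algorithms

Distributions $P$ and $Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. Two inputs are *neighbors* if their keys differ in at most one position. A mechanism is $(\epsilon,\delta)$-differentially private if its outputs on neighbors are $(\epsilon,\delta)$-close.

**Definition 2.1 (Differential Obliviousness [4]).** The *access pattern* of an execution is its sequence of addresses, each marked as a read or a write. An algorithm is $(\epsilon,\delta)$-*differentially oblivious* if its access pattern is $(\epsilon,\delta)$-differentially private.

We use three standard facts [8]. Closeness is preserved by post-processing. The parameters add under independent products. If consecutive members of $P_0,\dots,P_j$ are $(\epsilon,\delta)$-close, then $P_0(E)\le e^{j\epsilon}(P_j(E)+j\delta)$; this is group privacy.

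**Fact 2.2.** *Let $\epsilon,\alpha\ge0$. If $P,Q$ are $(\epsilon+\alpha,\delta)$-close, then they are $(\epsilon,\delta+\alpha)$-close.*

*Proof.* We have $P(E)\le e^{-\alpha}P(E)+\alpha\le e^\epsilon Q(E)+\delta+\alpha$, and symmetrically. ∎

## 3 DIFFERENTIALLY OBLIVIOUS SORTING: UPPER BOUNDS

### 3.1 Intuition

Cut the input into blocks of $B$ records and sort each block obliviously. The balls with a given key in a given block now form a contiguous *run*. Every run is also contiguous in the final output, so it remains to move whole runs.

The source and destination of a run are prefix sums of the run lengths, taken in two different orders. Changing one key changes just two run lengths, whatever the value of $k$. We can therefore release all sources and destinations with a small error $s$ that does not depend on $k$. Each run is moved between two public windows that exceed its length by $O(s)$. For $B=Ks$ the total excess is $O(N)$, and every oblivious sort costs $O(\log B)=O(k+\log s)$ per record.

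### 3.2 Preliminary: Differentially Private Prefix Sums

Let $h=\lceil\log N\rceil+1$. Given $0<\eta\le1$ and $0<\theta\le\frac12$, put
$$m=\lceil16\eta^{-2}\ln(1/\theta)\rceil,\qquad s=hm,\qquad B=Ks.\tag{2}$$
Let $\xi$ be the sum of $2m$ fair bits, minus $m$.

**Lemma 3.1 (Binomial Noise).** *The distributions of $\xi$ and $\xi+1$ are $(\eta,\theta)$-close.*

*Proof.* Let $b(t)=\Pr[\xi=t]$, and note that $\eta m\ge4$. For integers $-m\le t\le\eta m/4$,
$$\frac{b(t)}{b(t+1)}=1+\frac{2t+1}{m-t}\le1+\frac{3\eta m/4}{3m/4}\le e^\eta .$$
By Hoeffding's inequality, $\Pr[\xi>\eta m/4]\le e^{-\eta^2m/16}\le\theta$. Hence $\Pr[\xi\in E]\le e^\eta\Pr[\xi-1\in E]+\theta$ for every $E$. Translation and the symmetry of $\xi$ give both required inequalities. ∎

A *dyadic interval* is a set of integers of the form $[a2^j,(a+1)2^j)$.

**PrefixSum$(c)$**, for an integer vector $c$ of length $R\le N$:

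1. For every dyadic interval $I\subseteq[R]$, compute $\sum_{r\in I}c_r+\xi_I$, where the $\xi_I$ are independent copies of $\xi$.
2. For $0\le r\le R$, estimate $\sum_{t<r}c_t$ by adding the noisy sums of the intervals in the binary decomposition of $[r]$.

**Lemma 3.2 (Prefix Sums).** *PrefixSum runs in $O(Rs)$ time, with an access pattern independent of $c$ and of the noise. Every estimate has error at most $s$. If $c'$ is obtained from $c$ by moving one unit between two coordinates, then the outputs on $c$ and $c'$ are $(2h\eta,2h\theta)$-close.*

*Proof.* There are fewer than $2R$ intervals. Their exact sums are differences of exact prefix sums, and each noise sample takes $O(m)$ time. Each estimate adds at most $h$ terms, each with error at most $m$. Every coordinate lies in at most $h$ intervals, so moving one unit changes at most $2h$ interval sums, each by $\pm1$. Now apply Lemma 3.1, composition and post-processing. ∎

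### 3.3 Detailed Algorithm

If $\delta=0$, sort the whole input obliviously by (key, input position). Otherwise set
$$\epsilon_1=\min\{1,\epsilon+\delta/2\},\qquad\eta=\frac{\epsilon_1}{4h},\qquad\theta=\frac{\delta}{8h},$$
and define $m,s,B$ by (2). Then
$$\log B=O\Big(k+\log\Big(1+\frac1{\epsilon+\delta}\Big)+\log\log\frac N\delta\Big).\tag{3}$$
If $B>N$, again sort the whole input obliviously. In both cases the time is $O(N\log N)=O(N\Lambda)$.

Assume from now on that $B\le N$. Put $J=\lceil N/B\rceil$ and $R=JK$, so that $R\le2N/s\le N$. In a *conditional swap*, the CPU reads and rewrites both cells, whether or not it exchanges their contents.

**StableSort:**

1. *Form the runs.* Split the input into $J$ consecutive blocks of $B$ records; the last may be shorter. Obliviously sort each block by (key, input position), and call the resulting array $X$.

2. *Count.* For $j\in[J]$ and $a\in[K]$, compute the number $c_{j,a}$ of records in block $j$ with key $a$, as follows.
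   - Append to a copy of the block's keys one sentinel for each $a\in[K]$.
   - Obliviously sort by key, placing each sentinel last among entries with its key.
   - Scan with a counter, rewriting every cell. Store the count in each sentinel and then reset the counter.
   - Obliviously sort the sentinels to the front, in order of key.

3. *Locate the runs.* List the counts in lexicographic order of $(j,a)$, and let $U_{j,a}$ be the sum of those preceding $c_{j,a}$. List them in lexicographic order of $(a,j)$, and let $V_{j,a}$ be the corresponding sum. Run PrefixSum independently on the two lists, obtaining estimate vectors $\widetilde U$ and $\widetilde V$. Let $\tilde c_{j,a}$ be the entry of $\widetilde U$ that follows $\widetilde U_{j,a}$, minus $\widetilde U_{j,a}$. Put $\ell_{j,a}=\tilde c_{j,a}+4s$.

4. *Move the runs.* Extend $X$ with dummies to the index range $[-2s,N+6s)$. Let $Y$ be an array of dummies with the same range. Process the pairs $(j,a)$ in a fixed order. Dropping these subscripts, put $u=\widetilde U-s$ and $v=\widetilde V-s$, and do the following.
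   - (a) Fill a buffer $W$ with $\ell$ dummies. For each $t\in[\ell]$, conditionally swap $X[u+t]$ and $W[t]$, exchanging them iff $U\le u+t<U+c$.
   - (b) Tag $W[t]$ with $\big(t+(V-v)-(U-u)\big)\bmod\ell$, and obliviously sort $W$ by tag.
   - (c) For each $t\in[\ell]$, conditionally swap $W[t]$ and $Y[v+t]$, exchanging them iff $W[t]$ is not a dummy.

5. Move $Y[0],\dots,Y[N-1]$ to the output.

*Proof of Theorem 1.1.*

**Correctness.** After Step 1, the run $(j,a)$ occupies positions $[U,U+c)$ of $X$. In the stably sorted output it must occupy $[V,V+c)$, in the same order. Lemma 3.2 gives
$$0\le U-u\le2s,\qquad0\le V-v\le2s,\qquad c+2s\le\ell\le c+6s.\tag{4}$$
Hence the windows $[u,u+\ell)$ and $[v,v+\ell)$ lie within $[-2s,N+6s)$. They contain $[U,U+c)$ and $[V,V+c)$ respectively.

For $i\in[c]$, Step 4(a) puts the $i$-th ball of the run in $W[U-u+i]$. It receives the tag $V-v+i$, since this number lies in $[\ell]$. The tags form a permutation of $[\ell]$, so Step 4(b) moves the ball to $W[V-v+i]$. Step 4(c) then moves it to $Y[V+i]$. Distinct runs have disjoint sources and disjoint destinations, so they do not interfere. This holds for every outcome of the noise.

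**Running time.** Since $K\le B$, Steps 1 and 2 take $O(N\log B)$ time. Step 3 takes $O(Rs)=O(N)$ time. By (4),
$$1\le\ell_{j,a}\le7B,\qquad\sum_{j,a}\ell_{j,a}\le N+6sR\le13N.\tag{5}$$
So Step 4 takes $O(N\log B)$ time. By (3) and $B\le N$, the total is $O(N\Lambda)$.

**Privacy.** Steps 1, 2, 3 and 5 have fixed access patterns. The pattern of Step 4 is determined by the values $u,v,\ell$, and hence by $(\widetilde U,\widetilde V)$. Changing a key in block $j$ from $a$ to $a'$ moves one unit from $c_{j,a}$ to $c_{j,a'}$. By Lemma 3.2 and composition, $(\widetilde U,\widetilde V)$ is differentially private with parameters $(4h\eta,4h\theta)=(\epsilon_1,\delta/2)$. Since $\epsilon_1\le\epsilon+\delta/2$, Fact 2.2 completes the proof. ∎

## 4 LIMITS OF DIFFERENTIALLY OBLIVIOUS SORTING

Fix an $(\epsilon,\delta)$-differentially oblivious stable sorting algorithm with correctness error $\gamma$, where $\delta+\gamma\le\frac12$. Let $T$ be its maximum, over all inputs, of the expected number of accesses. Write $\mathrm{dest}_x(i)$ for the correct output position of ball $i$ on input $x$.

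**Intuition.** In a short access pattern, most balls travel along short paths, and few output cells can be reached by short paths. An observer can therefore write down, for each ball, a short list that usually contains its destination. We show that privacy rules out such lists.

### 4.1 Access Pattern Graphs

For an access pattern $A$ of length $|A|$, define a directed graph. It has one node for each input cell, one for each access, and one for each output cell. Its edges are as follows.

- Each access except the last points to the next access.
- Each input node and each access points to the next access to its cell. If there is no such access and the cell is an output cell, it points to that output node instead.

Let $d_A(i,o)$ be the least number of access nodes on a path from input $i$ to output $o$, or $\infty$ if there is no path. For real $L\ge1$, define
$$\mathrm{List}^L_i(A)=\{o:\ d_A(i,o)\le\log L\}.$$

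**Lemma 4.1.** *(a) $|\mathrm{List}^L_i(A)|\le L$. (b) If some correct execution on $x$ has pattern $A$, then $\sum_i d_A(i,\mathrm{dest}_x(i))\le(\mu+1)|A|$.*

*Proof.* (a) A path from input $i$ is specified by one binary choice at each access node on it. The choice strings of the paths that end at output nodes form a prefix-free set. At most $L$ of them have length at most $\log L$.

(b) Trace ball $i$ backwards from its output cell. Suppose that just after access $t$ the ball is in the CPU or in the cell accessed. Then it was in one of these two places just before access $t$. If it was in the CPU, it was there just after access $t-1$. If it was in the cell, it had been there since the previous access to that cell, or since the start.

This gives a path from input $i$ to output $\mathrm{dest}_x(i)$. If access $t$ lies on the path, then the CPU or the accessed cell holds ball $i$ just after that access. So each access lies on at most $\mu+1$ of these paths. ∎

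**Lemma 4.2 (From Lists to Cost).** *Let $x$ be a random input and $A$ the resulting pattern. Let $i$ be an independent uniform element of a fixed set $\Pi$ of input positions, called probes. If $\Pr[\mathrm{dest}_x(i)\in\mathrm{List}^L_i(A)]\le p$, then*
$$(\mu+1)T\ge(1-\gamma-p)\,|\Pi|\log L .$$

*Proof.* With probability at least $1-\gamma-p$, the execution is correct and $d_A(i,\mathrm{dest}_x(i))>\log L$. Take expectations in Lemma 4.1(b). ∎

### 4.2 Private Prefix Sums Do Not Fit in Short Lists

For a finitely supported function $g:\mathbb Z\to\mathbb R$, let $(\tau^ag)(t)=g(t+a)$ and $\tau=\tau^1$. We need an elementary inequality of Nash type.

**Lemma 4.3.** *If $g\ge0$ and $\|g\|_1\le L$, then $\|g\|_\infty^3\le8L\,\|\tau g-g\|_2^2$.*

*Proof.* Let $\beta=\|g\|_\infty=g(t_0)$, and assume $\beta>0$. Let $d\ge1$ be least such that $g(t_0+d)\le\beta/2$. Then $d\beta/2\le L$. By Cauchy–Schwarz,
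$$\beta^2/4\le d\,\|\tau g-g\|_2^2\le(2L/\beta)\,\|\tau g-g\|_2^2 .\qquad∎$$

For $z\in\{0,1\}^n$ and $i\in[n]$, let $S_i=S_i(z)=\sum_{t<i}z_t$.

**Theorem 4.4 (Limits of Private List Prediction).** *Let $n=2^H$ with $H\ge1$. Let $\mathcal M$ be an $(\epsilon,\delta)$-differentially private mechanism on $\{0,1\}^n$ with countable range. Suppose each output $y$ determines sets $\mathcal L_i(y)\subset\mathbb Z$, for $i\in[n]$, each of size at most $L$. For independent uniform $z$ and $i$, and $y\leftarrow\mathcal M(z)$,*
$$\Pr[S_i(z)\in\mathcal L_i(y)]\le\delta+\Big(\frac{128\,e^\epsilon L^2}{H}\Big)^{1/3}.$$

*Proof.* For a dyadic interval $I=[p,q)\subseteq[n]$, define
$$g_I(t)=\frac1{|I|}\sum_{i\in I}\mathbf 1\big[t+S_i-S_p\in\mathcal L_i(y)\big],\qquad t\in\mathbb Z .$$
This is the fraction of lists in $I$ that would succeed if the count entering $I$ were $t$. We have $0\le g_I\le1$ and $\|g_I\|_1\le L$, so $\|g_I\|_2^2\le L$. As a function of $(z,y)$, $g_I$ depends only on $y$ and $z_p,\dots,z_{q-2}$. The probability to be bounded is $\mathbb E\,g_{[n]}(0)$.

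Suppose $I$ has halves $I_0=[p,r)$ and $I_1=[r,q)$. Call $z_{r-1}$ its *pivot*, and put $\sigma=z_p+\dots+z_{r-2}$. Then
$$g_I=\tfrac12\big(g_{I_0}+\tau^{\sigma+z_{r-1}}g_{I_1}\big).\tag{6}$$
None of $g_{I_0}$, $g_{I_1}$ and $\sigma$, as a function of $(z,y)$, depends on the pivot. For $b\in\{0,1\}$, define
$$D_I^b=\|g_{I_0}-\tau^{\sigma+b}g_{I_1}\|_2^2,\qquad D_I=D_I^{z_{r-1}},\qquad\beta_I=\max\{\|g_{I_0}\|_\infty,\|g_{I_1}\|_\infty\}.$$

*Step 1: at some level, the two halves nearly agree.* By (6) and the parallelogram law,
$$\|g_I\|_2^2=\tfrac12\big(\|g_{I_0}\|_2^2+\|g_{I_1}\|_2^2\big)-\tfrac14D_I .$$
Let $\operatorname{avg}_j$ denote the average over dyadic intervals of length $2^j$. Averaging this identity and summing over the levels gives
$$\frac14\sum_{j=1}^H\operatorname{avg}_j\mathbb E D_I=\operatorname{avg}_0\mathbb E\|g_I\|_2^2-\mathbb E\|g_{[n]}\|_2^2\le L .$$
Fix a level $j\ge1$ with $\operatorname{avg}_j\mathbb ED_I\le4L/H$.

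*Step 2: agreement for both values of the pivot makes the halves small.* The shift $\tau$ is an isometry. By the triangle inequality, both $\|\tau g_{I_0}-g_{I_0}\|_2$ and $\|\tau g_{I_1}-g_{I_1}\|_2$ are at most $\sqrt{D_I^0}+\sqrt{D_I^1}$. Lemma 4.3 therefore gives
$$\beta_I^3\le16L\,(D_I^0+D_I^1).\tag{7}$$

*Step 3: privacy makes both values of the pivot matter.* Fix $I$, and condition on all bits of $z$ other than its pivot. Write $\mathbb E'$ for the conditional expectation. Now $D_I^0$, $D_I^1$ and $\beta_I$ are functions of $y$ alone.

Let $P_b$ be the distribution of $y$ when the pivot is $b$. Define, pointwise,
$$w=\min\{P_0,P_1\},\qquad\pi=\tfrac12(P_0+P_1),\qquad\pi'=\min\{\pi,e^\epsilon w\}.$$
By (7),
$$\mathbb E'D_I=\frac12\sum_y\big(P_0D_I^0+P_1D_I^1\big)\ge\frac1{32L}\sum_yw\,\beta_I^3.\tag{8}$$
At every $y$,
$$\pi-\pi'\le\tfrac12(P_0-e^\epsilon P_1)_++\tfrac12(P_1-e^\epsilon P_0)_+ .$$
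Privacy thus gives $\sum_y(\pi-\pi')\le\delta$. Since $\beta_I\le1$ and $\sum_y\pi'\le1$, Hölder's inequality and (8) yield
$$\mathbb E'\beta_I=\sum_y\pi\beta_I\le\delta+\Big(\sum_y\pi'\beta_I^3\Big)^{1/3}\le\delta+\big(32Le^\epsilon\,\mathbb E'D_I\big)^{1/3}.\tag{9}$$

*Step 4: conclusion.* By (6), $\|g_I\|_\infty\le\frac12(\|g_{I_0}\|_\infty+\|g_{I_1}\|_\infty)\le\beta_I$. Applying this from the root down to level $j$ gives $g_{[n]}(0)\le\operatorname{avg}_j\beta_I$. By (9), the concavity of the cube root, and Step 1,
$$\mathbb E\,g_{[n]}(0)\le\delta+\big(32Le^\epsilon\cdot4L/H\big)^{1/3}.\qquad∎$$

### 4.3 Lower Bounds for Differentially Oblivious Sorting

Let $n$ be the largest power of two that is at most $N/2$. Assume $N\ge16$, and note that $n>N/4$.

For $z\in\{0,1\}^n$, define an input $x(z)$. For $i\in[n]$, position $2i$ has key $0$ and position $2i+1$ has key $1-z_i$. All other keys are $1$. Call the ball at position $2i$ *probe $i$*. The next three lemmas use only the following property.

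> $(\ast)$ Neighboring vectors $z$ give neighboring inputs $x(z)$. Probe $i$ starts in a fixed cell, and its destination is $i+S_i(z)$.

Throughout, a bound whose right side is not positive is trivial. We may therefore assume that the chosen list size $L$ is at least 1.

**Lemma 4.5 (Dependence on $N$).** $(\mu+1)T\ge\frac n8\,(\log\log n-\epsilon\log e-13)$.

*Proof.* Take $z$ uniform and $L=(2^{-13}e^{-\epsilon}\log n)^{1/2}$. Apply Theorem 4.4 to the mechanism that outputs the access pattern on $x(z)$. For $\mathcal L_i$, use the list of probe $i$ with $i$ subtracted from each element. A random probe then has its destination in its list with probability at most $\delta+\frac14$. Apply Lemma 4.2, with $1-\gamma-p\ge\frac14$. ∎

In the next two lemmas we use only the probes $i\in[n/2,n)$. For $0\le j\le n/2$, let $z^j=1^j0^{n-j}$, and let $P_j$ be the distribution of the pattern on $x(z^j)$. On this input, probe $i$ has destination $i+j$. We label lists and distances by probe number.

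**Lemma 4.6 (Dependence on $\epsilon+\delta$).** *Let $M=\min\{n/2,\lfloor1/(8(\epsilon+\delta))\rfloor\}$. Then $(\mu+1)T\ge\frac n8(\log M-3)$.*

*Proof.* By Fact 2.2, $P_j$ and $P_{j+1}$ have total variation distance at most $\epsilon+\delta$. So $P_j$ is within distance $\frac18$ of $P_0$ for every $j\in[M]$. Take $j$ uniform in $[M]$, and $L=M/8$. For every probe $i$,
$$\Pr_{j,\;A\sim P_j}[i+j\in\mathrm{List}^L_i(A)]\le\frac18+\Pr_{j,\;A\sim P_0}[i+j\in\mathrm{List}^L_i(A)]\le\frac18+\frac LM=\frac14 .$$
Apply Lemma 4.2, using $\gamma\le\frac12$. ∎

**Lemma 4.7 (Dependence on $\delta+\gamma$; cf. [4, Theorem 4.8 and Corollary 7.3]).** *Let $M=\min\{n/2,\lfloor\frac1{1+\epsilon}\ln\frac1{2(\delta+\gamma)}\rfloor\}$. Then $(\mu+1)T\ge\frac n8(\log M-1)$.*

*Proof.* Assume $M\ge2$. Let $E_j$ be the set of patterns produced by no correct execution on $x(z^j)$. Then $P_j(E_j)\le\gamma$. By group privacy and $M^2\le e^M$,
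$$P_0\Big(\bigcup_{j\in[M]}E_j\Big)\le M^2e^{M\epsilon}(\delta+\gamma)\le e^{M(1+\epsilon)}(\delta+\gamma)\le\frac12 .$$
Let $A$ lie outside this union. By Lemma 4.1(a), for each probe $i$, at least half of the $j\in[M]$ have $d_A(i,i+j)>\log(M/2)$. Averaging Lemma 4.1(b) over $j$ gives $(\mu+1)|A|\ge\frac n4\log(M/2)$. Such patterns have probability at least $\frac12$ under $P_0$. ∎

**Lemma 4.8 (Dependence on $k$).** *Let $K'=\min\{K,n\}$. Then $(\mu+1)T\ge\frac n4(\log K'-\epsilon\log e-2)$.*

*Proof.* We use a different family of inputs. The first $K'$ positions have keys $0,\dots,K'-1$. Positions $n,\dots,2n-1$ are the probes, and have independent uniform keys in $[K']$. All other keys are $0$.

Fix a probe $i$ and all keys except its own. Let $o(a)$ be its destination, and $Q_a$ the distribution of the pattern, when its key is $a$. Every key in $[K']$ occurs before position $i$, so $o(a)$ is strictly increasing in $a$. By privacy,
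$$\frac1{K'}\sum_aQ_a\big[o(a)\in\mathrm{List}^L_i\big]\le\delta+\frac{e^\epsilon}{K'}\sum_aQ_0\big[o(a)\in\mathrm{List}^L_i\big]\le\delta+\frac{e^\epsilon L}{K'} .$$
Take $L=e^{-\epsilon}K'/4$ and apply Lemma 4.2. ∎

*Proof of Theorem 1.2 and of the lower bound in Theorem 1.3.* The hypothesis on $\epsilon$ gives $\epsilon\log e\le\frac12\log\log N$. For sufficiently large $N$, Lemma 4.5 therefore gives
$$T=\Omega(N\log\log N).\tag{10}$$
Define
$$a_1=\min\Big\{\log N,\log\Big(1+\frac1{\epsilon+\delta}\Big)\Big\},\quad a_2=\min\Big\{\log N,\log\log\frac1{\delta+\gamma}\Big\},\quad a_3=\min\{\log N,k\}.$$
Lemmas 4.6, 4.7 and 4.8 give $Na_r\le O(T)+O(N\log\log N)$ for $r=1,2,3$ respectively. By (10), $Na_r=O(T)$ in each case.

Finally, $\log\log\frac N{\delta+\gamma}\le1+\log\log N+\log\log\frac1{\delta+\gamma}$. Hence $\Lambda_\gamma\le a_1+a_2+a_3+\log\log N+1$, and $T=\Omega(N\Lambda_\gamma)$. ∎

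## 5 LIMITS OF DIFFERENTIALLY OBLIVIOUS MERGING

In merging, the input consists of two sorted lists. Replacing one record of a list, and keeping the list sorted, produces a neighboring input.

**Corollary 5.1 (Limits of Differentially Oblivious Merging).** *Let $N$ be sufficiently large, $0\le\epsilon\le\frac12\ln\ln N$ and $\delta+\gamma\le\frac12$. Consider an $(\epsilon,\delta)$-differentially oblivious algorithm, with correctness error $\gamma$, for merging two lists of $N$ balls with keys in $\{0,\dots,2N\}$. On some input, its expected number of accesses is*
$$\Omega\Big(N\min\Big\{\log N,\;\log\Big(1+\frac1{\epsilon+\delta}\Big)+\log\log\frac N{\delta+\gamma}\Big\}\Big).$$

*Proof.* Let $n$ be as in Section 4.3. The first list has keys $0,2,\dots,2N-2$, and for $i\in[n]$ its ball with key $2i$ is probe $i$. The second list contains the key $2i+1$ for every $i\in[n]$ with $z_i=1$, and is filled to length $N$ with the key $2N$.

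Flipping one bit of $z$ replaces one record, and probe $i$ has destination $i+S_i(z)$. So $(\ast)$ holds, and Lemmas 4.5–4.7 apply. Combine them as in the proof of Theorem 1.2. ∎

Chan et al. merge in $O(N\log\log N)$ time for constant $\epsilon$ and negligible $\delta$ [4, Theorem 1.5]. Corollary 5.1 shows that this remains optimal even if $\delta$ is relaxed to $\frac12$.

## 6 SORTING WITH IMPERFECT CORRECTNESS

*Proof of the upper bound in Theorem 1.3.* If $\gamma\le\delta$, Theorem 1.1 already gives time $O(N\Lambda_\gamma)$. If $\epsilon+\delta=0$, sort the whole input obliviously. So assume $\gamma>\delta$ and $\epsilon+\delta>0$.

**Parameters.** Let $q\in[4N,8N)$ and $\rho\in(\frac\gamma{8N},\frac\gamma{4N}]$ be integer powers of two. Set
$$\epsilon_1=\min\{1,\epsilon+\delta\},\qquad\eta=\frac{\epsilon_1}{4h},\qquad\theta=\frac{\eta\rho}q,$$
and define $m,s,B$ by (2). Since $\gamma\ge(\delta+\gamma)/2$, we have $\min\{\log N,\log B\}=O(\Lambda_\gamma)$. If $B>N$, sort the whole input obliviously. Otherwise run StableSort with two changes.

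1. In PrefixSum, reduce each noisy interval sum modulo $q$, and represent it by an integer in $[-N,q-N)$. Independently with probability $\rho$, replace each noise variable by a uniform element of $\mathbb Z_q$.
2. Before Step 4, halt unless (5) holds and all windows lie within $[-2s,N+6s)$.

**Running time.** Each noise sample still uses $O(m)$ fair bits, because $\log(1/\rho)+\log q\le\log(1/\theta)\le m$. The new test ensures that the time is $O(N\log B)$ in every execution.

**Correctness.** There are fewer than $4R\le4N$ noise variables. With probability at least $1-\gamma$, none is replaced. In that case every noisy interval sum lies in $[-m,N+m]\subseteq[-N,2N]$, so the reduction modulo $q$ leaves it unchanged. The test then passes, and the analysis of Section 3.3 applies.

**Privacy.** Let $b$ be the distribution of $\xi\bmod q$. The new noise has distribution $\nu(t)=(1-\rho)b(t)+\rho/q$. Lemma 3.1 gives $b(t)\le e^\eta b(t\pm1)+\theta$. Therefore
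$$\nu(t)\le(1-\rho)e^\eta b(t\pm1)+(1+\eta)\frac\rho q\le e^\eta\,\nu(t\pm1).$$
Changing one key changes at most $4h$ interval sums, each by $\pm1$. So $(\widetilde U,\widetilde V)$ is $(\epsilon_1,0)$-differentially private. The outcome of the test and the entire access pattern are functions of this pair. Since $\epsilon_1\le\epsilon+\delta$, Fact 2.2 shows that the algorithm is $(\epsilon,\delta)$-differentially oblivious. ∎

## REFERENCES

[1] M. Ajtai, J. Komlós, and E. Szemerédi. 1983. An $O(n\log n)$ sorting network. In *STOC*.

[2] K. Bairaktari, M. E. Dahl, and K. G. Larsen. 2026. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[3] V. Balcer and S. Vadhan. 2018. Differential privacy on finite computers. In *ITCS*.

[4] T.-H. H. Chan, K.-M. Chung, B. Maggs, and E. Shi. 2022. Foundations of differentially oblivious algorithms. *J. ACM* 69, 4, Article 27.

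[5] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM TISSEC* 14, 3.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. 2006. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential privacy under continual observation. In *STOC*.

[8] C. Dwork and A. Roth. 2014. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4.

[9] M. T. Goodrich. 2014. Zig-zag sort: A simple deterministic data-oblivious sorting algorithm running in $O(n\log n)$ time. In *STOC*.

[10] Z. Guo, C. Hong, and Z. Li. 2026. Differentially oblivious priority queues with sublogarithmic cost. arXiv:2611.04776.

[11] C. Harrison and E. Leeman. 2026. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

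[12] W.-K. Lin and E. Shi. 2021. Optimal sorting circuits for short keys. arXiv:2102.11489.

[13] W.-K. Lin, E. Shi, and T. Xie. 2019. Can we overcome the $n\log n$ barrier for oblivious sorting? In *SODA*.

[14] S. Patel, G. Persiano, and K. Yeo. 2019. What storage access privacy is achievable with small overhead? arXiv:1904.05452.

[15] N. Pippenger and L. G. Valiant. 1976. Shifting graphs and their applications. *J. ACM* 23, 3, 423–432.

[16] M. Zhou, E. Shi, T.-H. H. Chan, and S. Maimon. 2023. A theory of composition for differential obliviousness. In *EUROCRYPT*.

[17] M. Zagha and G. E. Blelloch. 1991. Radix sort for vector multiprocessors. In *Supercomputing*.
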